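# INVESTMENT AND CONSUMPTION WITH AN EXACT DYNAMIC VALUE-AT-RISK CONSTRAINT: LOSS TAILS AND THE THRESHOLD $1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dynamic value-at-risk constraint computed from the strategy actually followed. At every time, the conditional probability of losing more than a fraction $R$ of wealth over the next $\Delta$ units of time must be at most $\alpha$. The usual continuous-time models approximate this constraint by freezing the portfolio. For positive continuous supermartingales satisfying the exact constraint on a finite horizon, we prove a power bound on the tail of the loss within a window. The exponent is best possible, and the constant depends neither on $\Delta$ nor on the horizon. In a Black–Scholes market, let $R\to0$ and $\Delta/R\to0$. If $\alpha<1/e$, the worst-case probability of losing a fraction $uR$ within a window is $(e\alpha)^u$, up to a factor depending only on $\alpha$. If $\alpha\ge1/e$, it tends to one. For logarithmic utility, a nonzero risk premium and $R$ proportional to $\sqrt\Delta$, the same threshold appears in the value function as $\Delta\to0$. In that regime, for $\alpha<1/2$, the error of the frozen approximation does not vanish if its limiting constraint excludes the Merton portfolio.

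*Key words and phrases.* Investment, consumption, dynamic risk constraint, value at risk, martingale inequality.

## 1. Introduction

Merton [11] solved the continuous-time investment-consumption problem without constraints, and Cvitanić and Karatzas [5] treated convex portfolio constraints by duality. Basak and Shapiro [3] imposed a value-at-risk (VaR) limit on terminal wealth, evaluated once at time zero. They found that such a limit can increase the losses in the worst states. This raised the question of whether VaR controls large losses when it is re-evaluated continuously.

Yiu [15] and Cuoco, He and Isaenko [4] found that a continuously re-evaluated limit does reduce risk. Pirvu and Žitković [12] treated growth maximization with random coefficients, and Armstrong, Brigo and Tse [1] treated traders with limited liability. Liu, Yiu and Teo [10] developed a duality theory for joint convex constraints on investment and consumption, with a relative VaR limit as the example.

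In all these works on re-evaluated limits, the strategy is held constant over the VaR window when the risk is computed. In [10] this is the passage from the definition (5.2) to the convex constraint (5.4). The limit then becomes a cap on the current exposure, and no longer refers to the law of the actual loss. Redeker and Wunderlich [13] note that the risk is thus computed only approximately, and they avoid the approximation by trading in discrete time. Other formulations, such as [7, 9], do not re-evaluate the risk over a rolling window.

In this paper, the rolling constraint is imposed on the actual conditional law of the loss. It does not bound the current exposure, and a loss at the end of one window can be offset by gambling in the next. We obtain three results.

1. For a positive continuous supermartingale on a finite horizon, the constraint implies a power tail bound with the best possible exponent, uniformly in the number of windows (Theorem 3.3).
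2. In a Black–Scholes market, as $R\to0$ with $\Delta/R\to0$, the constraint keeps losses of order $R$ if and only if the confidence level $1-\alpha$ exceeds $1-1/e\approx63.2\%$ (Theorem 4.1). For $R$ proportional to $\sqrt\Delta$ and a nonzero risk premium, the logarithmic value function changes behaviour at the same level (Theorem 4.2).
3. In the latter setting, with confidence above $50\%$, the frozen approximation gives the correct limiting value if and only if its limiting constraint admits the Merton portfolio (Theorem 5.1).

The principle that bounds on conditional quantiles imply exponential integrability is due to John and Strömberg (see [14]) and, for martingales, to Émery [6]. Their hypotheses are two-sided, and concern all cubes or the whole future path. Ours is one-sided and concerns a single time lag. We use the martingales and the stopping rule of Azéma and Yor [2]. Combining these martingales with a tangent line is a classical route to Doob's maximal inequality, whose constant is the source of the number $e$. The new step is an inequality which bounds how much of a loss can be repaired in later windows, and which passes from one window to the previous one with no loss in the constant.

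Section 2 describes the model. Section 3 proves the supermartingale inequality, and Section 4 applies it to the market. Section 5 compares the exact and frozen problems, and Section 6 lists what remains open. The properties of the extremal strategy are proved in the Appendix.

## 2. Model and problem

The market consists of a bond with rate $r\ge0$ and $d$ stocks with constant drift vector $\mu$ and constant invertible volatility matrix $\sigma$. It is driven by a $d$-dimensional Brownian motion $W$ on $[0,T]$, with augmented filtration $(\mathcal F_t)$. Put $\theta=\sigma^{-1}(\mu-r\mathbf 1)$, and let $\hat\theta$ be a unit vector with $\theta=|\theta|\hat\theta$.

A strategy consists of progressively measurable proportions $\pi$ and a proportional consumption rate $c\ge0$. We write $v=\sigma^\top\pi$ and require $\int_0^T(|v|^2+c)\,dt<\infty$ a.s. The wealth satisfies
$$
\frac{dX_t}{X_t}=(r-c_t+\theta^\top v_t)\,dt+v_t^\top dW_t,\qquad X_0=x>0. \tag{2.1}
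$$
For $t>T$, set $X_t=X_T$ and $\mathcal F_t=\mathcal F_T$.

Fix $\alpha,R\in(0,1)$ and $\Delta>0$. A strategy is *feasible* if, for every $t\in[0,T]$,
$$
P\big(X_{t+\Delta}<(1-R)X_t\mid\mathcal F_t\big)\le\alpha\quad\text{a.s.} \tag{2.2}
$$
To measure the risk that (2.2) permits, define for $0<y<1$
$$
\Pi(y)=\sup\ \operatorname{ess\,sup}\ P\Big(\min_{S\le t\le S+\Delta}X_t\le yX_S\ \Big|\ \mathcal F_S\Big),
$$
where the supremum is over feasible strategies and stopping times $S\le T$.

For nondecreasing concave utilities $U_1,U_2$, let
$$
J(x,\pi,c)=E\Big[\int_0^TU_1(c_tX_t)\,dt+U_2(X_T)\Big],
$$
with $J=-\infty$ if the negative parts are not integrable. Let $V(x)$ be the supremum of $J$ over feasible strategies. Let $V_0(x)$ be its unconstrained supremum over deterministic $c$ with $\pi=0$.

When $U_1=U_2=\log$, the value $V_0$ is attained by $c^0_t=1/(1+T-t)\le1$. If $E\int_0^T|v|^2dt<\infty$, then (2.1) gives
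$$
J(x,\pi,c)\le V_0(x)+\int_0^T(1+T-t)\,E\big[\theta^\top v_t-\tfrac12|v_t|^2\big]dt, \tag{2.3}
$$
with equality for $c=c^0$. For logarithmic utility we therefore define the *excess growth rate*
$$
\Gamma=\frac{V(x)-V_0(x)}{T+T^2/2}. \tag{2.4}
$$
Merton's unconstrained solution $v=\theta$ shows that $\Gamma\le|\theta|^2/2$.

### 2.1. Change of measure

Let $Q$ be the equivalent measure under which $W^Q_t=W_t+\theta t$ is a Brownian motion. The discounted wealth $\widetilde X_t=e^{-r(t\wedge T)}X_t$ is a positive continuous $Q$-supermartingale. With $\Phi$ the standard normal distribution function, put
$$
\Psi_h(w)=\Phi\big(\Phi^{-1}(w\wedge1)+|\theta|\sqrt h\big).
$$
Given $\mathcal F_S$, the likelihood ratio of $P$ and $Q$ on $\mathcal F_{S+h}$ is that of a Gaussian shift of size at most $|\theta|\sqrt h$. The Neyman–Pearson lemma yields, for $A\in\mathcal F_{S+h}$,
$$
Q(A|\mathcal F_S)\le\Psi_h\big(P(A|\mathcal F_S)\big),\qquad P(A|\mathcal F_S)\le\Psi_h\big(Q(A|\mathcal F_S)\big). \tag{2.5}
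$$

## 3. The loss of a constrained supermartingale

In this section, the filtered probability space is arbitrary, subject to the usual conditions. The process $X$ is a strictly positive continuous supermartingale which is constant after $T$. We write $E_S$ and $P_S$ for conditioning on $\mathcal F_S$. Fix $\alpha,\ell\in(0,1)$ and assume
$$
P_t(X_{t+\Delta}<\ell X_t)\le\alpha\quad\text{a.s. for every }t\ge0. \tag{3.1}
$$
Then (3.1) also holds at bounded stopping times. Indeed, approximate the stopping time from above by discrete ones and apply Fatou's lemma, noting that the event is defined by a strict inequality.

The function
$$
\beta_\ell(p)=\Big(\frac{\ell p}{p+1}\Big)^p,\qquad p>0,
$$
decreases strictly from $1$ to $0$. Let $p=p(\alpha,\ell)$ be the solution of $\beta_\ell(p)=\alpha$.

Call $q\in(0,p]$ *admissible* if
$$
(q+1)\alpha^{q/p}\ge(p+1)\alpha .
$$
The logarithmic derivative of the left side at $q=p$ is $\frac1{p+1}-\log(1+\frac1p)+\log\ell<0$. Hence there are admissible $q<p$. Define
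$$
K(\alpha,\ell)=\inf_{q<p\text{ admissible}}\frac1{\varepsilon_q},\qquad
\varepsilon_q=\alpha\Big[\Big(1+\frac q{p+1}\Big)^{p/q}-1-\frac p{p+1}\Big]. \tag{3.2}
$$
Bernoulli's inequality gives $\varepsilon_q>0$ for $q<p$.

For admissible $q$, put
$$
a=\frac{p\,\alpha^{q/p}}{p+1},\qquad b=\frac{(q+1)\alpha^{q/p}}{p+1}\ge\alpha,
$$
$$
f_q(z)=\min\{1,(\ell/z)^q\},\qquad g_q(z)=b+a(q+1-qz).
$$
The decreasing affine function $g_q$ is the tangent to the convex function $(\ell/z)^q$ at $z=1+1/p$. Therefore
$$
f_q\ge g_q\ \text{ on }[1,\infty),\qquad g_q(1)=a+b=\alpha^{q/p}\Big(1+\frac q{p+1}\Big). \tag{3.3}
$$

In the next two lemmas, $q$ is admissible and $X\ge\delta$ for a constant $\delta>0$. Given bounded stopping times $S\le\tau\le S+\Delta$, we write
$$
Z_t=\frac{X_t}{X_S},\qquad \underline Z_t=\min_{[S,t]}Z,\qquad Y=\underline Z_\tau,\qquad \tau_y=\inf\{t\ge S:Z_t\le y\}.
$$
The lower bound $Z\ge\delta/X_S$ is $\mathcal F_S$-measurable, so all conditional expectations below are finite.

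**Lemma 3.1.** *There is a stopping time $\nu\in[\tau,\tau+\Delta]$, with $\nu=\tau$ on $\{Z_\tau\ge\ell\}$, such that*
$$
E_Sf_q(Z_\tau)\ge g_q(1)+E_S\Big[Y^{-q}\big(f_q(Z_\nu/Y)-g_q(Z_\tau/Y)\big)\Big]. \tag{3.4}
$$

*Proof.* We count, with a weight, the breaches of the limit in windows which start at a new minimum:
$$
N=\int_0^1qy^{-q-1}\,\mathbf 1\{\tau_y\le\tau,\ Z_{\tau_y+\Delta}<\ell y\}\,dy .
$$
On $\{\tau_y\le\tau\}=\{Y\le y\}$ we have $Z_{\tau_y}=y$. Applying (3.1) at $\tau_y\wedge\tau$ and integrating gives
$$
E_SN\le\alpha E_S[Y^{-q}-1]\le b\,E_S[Y^{-q}-1]. \tag{3.5}
$$

Set $\nu=\tau$ on $\{Z_\tau\ge\ell\}$. On the complement, set
$$
\nu=\inf\{t\ge S+\Delta:\ Z_t\ge\ell\,\underline Z_{t-\Delta}\}\wedge(\tau+\Delta).
$$
Since $\tau\le S+\Delta$, this defines a stopping time in $[\tau,\tau+\Delta]$. We claim that, on every path,
$$
f_q(Z_\tau)+N\ \ge\ \min\{Y^{-q},(\ell/Z_\nu)^q\}=Y^{-q}f_q(Z_\nu/Y). \tag{3.6}
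$$

If $Z_\tau\ge\ell$, then $f_q(Z_\tau)=(\ell/Z_\nu)^q$, and (3.6) follows.

Otherwise $f_q(Z_\tau)=1$. Put $y^*=\underline Z_{\nu-\Delta}$. For $y\in(y^*,1)$ we have $\tau_y<\nu-\Delta\le\tau$, so the definition of $\nu$ gives $Z_{\tau_y+\Delta}<\ell y$. Thus $1+N\ge(y^*)^{-q}$. If $\nu=\tau+\Delta$, then $y^*=Y$. If $\nu<\tau+\Delta$, then $Z_\nu\ge\ell y^*$ by continuity. In both cases (3.6) holds.

Finally, consider the Azéma–Yor process
$$
A_t=\underline Z_t^{-q}\big(q+1-qZ_t/\underline Z_t\big). \tag{3.7}
$$
As $d\underline Z$ is carried by $\{Z=\underline Z\}$, Itô's formula gives $dA=-q\underline Z^{-q-1}dZ$. So $A$ is a local submartingale, bounded above by $(q+1)(X_S/\delta)^q$. By Fatou's lemma, $E_SA_\tau\ge1$. Hence
$$
E_S\big[Y^{-q}g_q(Z_\tau/Y)\big]=b\,E_SY^{-q}+a\,E_SA_\tau\ge b\,E_SY^{-q}+a. \tag{3.8}
$$
Taking expectations in (3.6) and using (3.5) and (3.8) gives (3.4). □

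The next lemma shows that the last term in (3.4) is nonnegative.

**Lemma 3.2.** *For all bounded stopping times $S\le\tau\le S+\Delta$, with $\nu$ as in Lemma 3.1,*
$$
E_Sf_q(X_\tau/X_S)\ge g_q(1), \tag{3.9}
$$
$$
E_\tau f_q(Z_\nu/Y)\ge g_q(Z_\tau/Y). \tag{3.10}
$$

*Proof.* We first reduce (3.10) to (3.9) at a later time. Let
$$
\zeta=\inf\{t\ge\tau:Z_t\le Y\}\wedge\nu .
$$
Then $Z_\zeta\ge Y$ and $\zeta\le\nu\le\zeta+\Delta$. On $\{\zeta=\nu\}$, (3.3) gives $f_q(Z_\nu/Y)\ge g_q(Z_\zeta/Y)$. On $\{\zeta<\nu\}\in\mathcal F_\zeta$, we have $Z_\zeta=Y$ and $Z_\nu/Y=X_\nu/X_\zeta$.

Suppose that (3.9) holds for the pair $(\zeta,\nu)$ on the event $\{\zeta<\nu\}$. Then $E_\zeta f_q(Z_\nu/Y)\ge g_q(Z_\zeta/Y)$ everywhere. Since $g_q$ is affine and decreasing and $Z$ is a supermartingale, (3.10) follows by optional sampling.

We now prove (3.9) for all $S\ge T-j\Delta$, by induction on $j$. For $j=0$ we have $X_\tau=X_S$, and (3.3) applies.

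Let $j\ge1$. Replace $\tau$ by $S+\Delta$ on the event $\{Z_\tau<\ell\}$. This cannot increase $f_q(Z_\tau)$, which equals its maximum value $1$ there. We may therefore assume that $Z_\tau<\ell$ implies $\tau=S+\Delta$.

On $\{\zeta<\nu\}$ we have $\nu>\tau$, hence $Z_\tau<\ell$, hence $\zeta\ge S+\Delta$. The induction hypothesis applies to the pair $\zeta\vee(S+\Delta)$, $\nu\vee(S+\Delta)$, which equals $(\zeta,\nu)$ on that event. This gives (3.10), and Lemma 3.1 gives (3.9).

Thus (3.9) holds for every pair, and the reduction above gives (3.10) for every pair. □

We can now prove the main inequality.

**Theorem 3.3.** *Let $X$ be a strictly positive continuous supermartingale, constant after $T$, which satisfies (3.1). For every bounded stopping time $S$ and every $y\in(0,1)$,*
$$
P_S\Big(\min_{S\le t\le S+\Delta}X_t\le yX_S\Big)\le K(\alpha,\ell)\,y^{p(\alpha,\ell)}. \tag{3.11}
$$
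*The exponent is best possible: for some martingale satisfying these hypotheses, the left side with $S=0$ equals $y^{p(\alpha,\ell)}$ for all $y$.*

*Proof.* Suppose first that $X\ge\delta>0$. Take an admissible $q<p$. Since $f_p=f_q^{p/q}$, Jensen's inequality and (3.9) give, for all bounded stopping times $S'\le\tau'\le S'+\Delta$,
$$
E_{S'}f_p(X_{\tau'}/X_{S'})\ge g_q(1)^{p/q}=g_p(1)+\varepsilon_q. \tag{3.12}
$$

Apply Lemma 3.1 with the exponent $p$ and $\tau=\tau_y\wedge(S+\Delta)$. By (3.10), the difference
$$
E_\tau f_p(Z_\nu/Y)-g_p(Z_\tau/Y)
$$
is nonnegative. On $\{\tau_y\le S+\Delta\}$ we have $Z_\tau=Y=y$, so by (3.12) for the pair $(\tau,\nu)$ the difference is at least $\varepsilon_q$. Therefore
$$
1\ge E_Sf_p(Z_\tau)\ge\varepsilon_q\,y^{-p}\,P_S(\tau_y\le S+\Delta),
$$
which proves (3.11).

In general, $X+\delta$ also satisfies (3.1), because $\ell<1$. Apply (3.11) to $X+\delta$ with a level $y'\in(y,1)$. Let $\delta\downarrow0$ using Fatou's lemma, and then let $y'\downarrow y$.

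The extremal martingale is given by Lemma 4.3 below, with $\theta=0$, $s=0$ and $h\le\Delta\wedge T$. □

For $\alpha<1/e$, put
$$
L=\log(1/\alpha)>1,\qquad K_\alpha=\frac1{\alpha\,[(1+1/L)^L-2]}.
$$

**Lemma 3.4.** *Let $\ell\uparrow1$. If $\alpha'\to\alpha\in(0,1/e)$, then*
$$
(1-\ell)\,p(\alpha',\ell)\to L-1,\qquad \limsup K(\alpha',\ell)\le K_\alpha .
$$
*If $\alpha\ge1/e$, then $(1-\ell)\,p(\alpha,\ell)\to0$.*

*Proof.* With $L'=\log(1/\alpha')$, the equation for $p=p(\alpha',\ell)$ reads
$$
p\log(1/\ell)=L'-p\log(1+1/p)\ge L'-1 .
$$
For $\alpha<1/e$ this forces $p\to\infty$, and the first limit follows.

The choice $q=p/L'<p$ is admissible, because $\alpha'L'\le1/e$ gives
$$
(q+1)(\alpha')^{q/p}=\frac{q+1}e\ge\frac{p+1}{eL'}\ge(p+1)\alpha'.
$$
For this choice, $1/\varepsilon_q\to K_\alpha$.

The last assertion follows from the first by comparison with levels just below $1/e$, since $p$ decreases in $\alpha$. □

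The same bound covers a limit expressed in money, as in [15].

**Corollary 3.5.** *Let $X$ be a nonnegative continuous supermartingale, constant after $T$. Suppose that $P_t(X_t-X_{t+\Delta}>\lambda)\le\alpha$ for all $t$, where $\lambda>0$ and $0<\alpha<1/e$. Then, for bounded stopping times $S$ and $u>0$,*
$$
P_S\Big(X_S-\min_{[S,S+\Delta]}X\ge u\lambda\Big)\le K_\alpha(e\alpha)^u .
$$

*Proof.* For large $n$, the process $X+n$ satisfies (3.1) with $\ell=1-\lambda/n$. On $\{X_S\le j\}$, apply (3.11) with $y=1-u\lambda/(n+j)$. Let $n\to\infty$ using Lemma 3.4, and then let $j\to\infty$. □

## 4. The constrained problem

We return to the market of Section 2. The first theorem describes the losses allowed by the constraint, and the second describes the value function.

**Theorem 4.1.**

*(1) Let $\alpha_+=\Psi_\Delta(\alpha)$ and $\ell=(1-R)e^{-r\Delta}$. For all $y\in(0,1)$,*
$$
y^{p(\alpha,1-R)}\le\Pi(y)\le\Psi_\Delta\Big(K(\alpha_+,\ell)\,y^{p(\alpha_+,\ell)}\Big). \tag{4.1}
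$$

*(2) Fix $\alpha$ and $u>0$, and let $R\to0$ with $\Delta/R\to0$. If $\alpha<1/e$, then*
$$
(e\alpha)^u\le\liminf\Pi(1-uR)\le\limsup\Pi(1-uR)\le K_\alpha(e\alpha)^u. \tag{4.2}
$$
*If $\alpha\ge1/e$, then $\Pi(1-uR)\to1$.*

**Theorem 4.2.** *Let $\theta\ne0$ and $R=\rho\sqrt\Delta$, with $\rho>0$ fixed, and let $\Delta\to0$.*

*(1) If $\alpha<1/e$, there is a constant $C_\alpha$, depending only on $\alpha$, such that for all small $\Delta$ and all nondecreasing concave utilities,*
$$
V(x)\le V_0\big(xe^{C_\alpha|\theta|\rho T}\big).
$$
*For logarithmic utility, $\limsup\Gamma\le2C_\alpha|\theta|\rho$.*

*(2) For logarithmic utility and every $\alpha$,*
$$
\liminf\Gamma\ge\tfrac1{12}|\theta|\min(\rho,|\theta|).
$$

*(3) There is an absolute constant $k_0>0$ such that, for logarithmic utility, $\alpha>1/e$ and every $\rho>0$,*
$$
\liminf\Gamma\ge k_0(\alpha-1/e)|\theta|^2 .
$$

**Remark 1.** Consider the expected shortfall, at any fixed level, of the largest relative loss in a window. In the regime of Theorem 4.1(2), it is $O(R)$ uniformly over feasible strategies if and only if $\alpha<1/e$. Indeed, the Cauchy–Schwarz inequality gives $\Psi_\Delta(w)\le e^{|\theta|^2\Delta/2}\sqrt w$. For $\alpha<1/e$, (4.1) and Lemma 3.4 then give a uniform exponential tail on the scale $R$. For $\alpha\ge1/e$, part (2) shows that even the worst-case mean loss is not $O(R)$.

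**Remark 2.** For $\alpha<1/e$ and $\rho\le|\theta|$, the limiting excess growth is of exact order $|\theta|\rho$. For $\alpha>1/e$, the investor keeps a fixed fraction of Merton's excess growth however small $\rho$ is.

### 4.1. The proof of Theorem 4.1

We use the following strategy. An *episode of index $p>0$* on $[s,s+h]\subset[0,T]$ is given by
$$
v_t=\frac{\hat\theta}{p\sqrt{s+h-t}}\,\mathbf 1_{\{t<\zeta\}},\qquad dZ_t=Z_t\,v_t^\top dW^Q_t,\qquad Z_s=1,
$$
where $\underline Z_t=\min_{[s,t]}Z$ and $\zeta$ is the first time at which $Z=(1+1/p)\underline Z$. The episode multiplies the wealth by $Z$.

**Lemma 4.3.** *Almost surely $\zeta<s+h$, and $Z$ is a bounded $Q$-martingale. Moreover:*

*(i) $Q(\underline Z_{s+h}\le y\mid\mathcal F_s)=y^p$ for $0<y<1$.*

*(ii) $P(Z_{s+h}<\ell Z_t\mid\mathcal F_t)\le\Psi_h(\beta_\ell(p))$ for $t\in[s,s+h]$ and $0<\ell\le1$.*

*(iii) If $p\ge1$ and $|\theta|\sqrt h\le1$, then, with absolute constants $k_1,k_2>0$,*
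$$
\frac{k_1\sqrt h}p\le E\int_s^{s+h}|v|\,dt\le\frac{2\sqrt h}p,\qquad E\int_s^{s+h}|v|^2dt\le\frac{k_2}{p^2}.
$$

This lemma is proved in the Appendix.

#### 4.1.1. The proof of part (1)

Take a feasible strategy. The inequality $\widetilde X_{t+\Delta}<\ell\widetilde X_t$ implies $X_{t+\Delta}<(1-R)X_t$. By (2.5), $\widetilde X$ therefore satisfies (3.1) under $Q$, with $\alpha_+$ in place of $\alpha$. Also $X_t/X_S\ge\widetilde X_t/\widetilde X_S$ for $t\ge S$. Theorem 3.3 and (2.5) give the upper bound.

For the lower bound, take $p'>p(\alpha,1-R)$, and take $h<\Delta\wedge T$ so small that $\Psi_h(\beta_{1-R}(p'))\le\alpha$. Run an episode of index $p'$ on $[0,h]$, hold the bond afterwards, and set $c=0$. Every window ends after time $h$, so this strategy is feasible by Lemma 4.3(ii). By Lemma 4.3(i) and (2.5),
$$
\Psi_h(\Pi(y))\ge(ye^{-rh})^{p'}.
$$
Let $h\downarrow0$ and then $p'\downarrow p(\alpha,1-R)$. □

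#### 4.1.2. The proof of part (2)

Here $\alpha_+\to\alpha$ and $(1-\ell)/R\to1$. If $\alpha<1/e$, Lemma 3.4 shows that both exponents in (4.1) satisfy $pR\to L-1$. Hence $(1-uR)^p\to e^{-u(L-1)}=(e\alpha)^u$. Together with the bound on $K$ in that lemma, this gives (4.2).

If $\alpha\ge1/e$, then $p(\alpha,1-R)R\to0$, and the lower bound in (4.1) tends to $1$. □

### 4.2. The proof of Theorem 4.2

#### 4.2.1. The proof of part (1)

Take a feasible strategy, and let $\Delta$ be small. The constants $C_1,C_2,C_3$ below depend only on $\alpha$. Put
$$
\Lambda_S=\log\Big(\widetilde X_S\Big/\min_{[S,S+\Delta]}\widetilde X\Big).
$$
Theorem 3.3 under $Q$ and Lemma 3.4 give
$$
E^Q_S\Lambda_S\le K(\alpha_+,\ell)/p(\alpha_+,\ell)\le C_1R .
$$

Fix $[s,s']\subset[0,T]$ of length at most $\Delta$. Let $M$ be the integral $\int_s^\cdot v^\top dW^Q$, stopped when its modulus reaches $n$. For stopping times $S\in[s,s']$, (2.1) gives $M_{s'}-M_S\ge-\Lambda_S$. This increment has conditional mean zero, so
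$$
E^Q_S|M_{s'}-M_S|\le2C_1R .
$$

We use the equivalence of BMO norms [8, Chapter 2]. If a bounded continuous martingale satisfies $E_S|M_{s'}-M_S|\le\lambda$ for all stopping times $S$, then $E_S[\langle M\rangle_{s'}-\langle M\rangle_S]\le k\lambda^2$ for all $S$, where $k$ is absolute. Thus
$$
E^Q_S[\langle M\rangle_{s'}-\langle M\rangle_S]\le\kappa:=C_2R^2\le\tfrac18 .
$$

Let $\mathcal E$ be the stochastic exponential of $M$, which is bounded, and let $\mathcal E^*$ be its running maximum. Put $I=E^Q_s\int_s^{s'}\mathcal E^2d\langle M\rangle$. Replace $\mathcal E$ by $\mathcal E^*$, integrate by parts, and apply the last display and Doob's inequality. This gives
$$
I\le\kappa\,E^Q_s(\mathcal E^*_{s'})^2\le4\kappa(1+I),
$$
so $I\le8\kappa$. Until $M$ is stopped we have $\widetilde X_t\le\widetilde X_s\mathcal E_t$. Letting $n\to\infty$, we obtain
$$
E^Q_s\int_s^{s'}\widetilde X_t^2|v_t|^2dt\le8\kappa\widetilde X_s^2. \tag{4.3}
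$$

The process $G_t=\widetilde X_t+\int_0^tc_u\widetilde X_u\,du$ satisfies $dG=\widetilde Xv^\top dW^Q$. Let $D$ be the conditional density of $P$ with respect to $Q$ over $[s,s']$. Its conditional variance under $Q$ is at most $e^{|\theta|^2\Delta}-1$. By (4.3) and the Cauchy–Schwarz inequality,
$$
E_s[G_{s'}-G_s]=E^Q_s\big[(D-1)(G_{s'}-G_s)\big]\le C_3|\theta|\rho\,\Delta\,G_s .
$$
Iterating over at most $2T/\Delta$ intervals gives $EG_T\le xe^{2C_3|\theta|\rho T}$.

The deterministic plan which consumes $E[c_tX_t]$ and leaves $EX_T$ can be financed with the bond from the capital $EG_T$. Jensen's inequality gives $J\le V_0(EG_T)$, which proves the first assertion. For logarithmic utility, use $V_0(xe^u)=V_0(x)+(T+1)u$ in (2.4). □

#### 4.2.2. The proof of part (2)

Take $c=c^0$ and $m=\min(\rho,|\theta|)/8$. In each slot $[j\Delta,(j+1)\Delta)$, hold $v=m\hat\theta$ until $|\int_{j\Delta}^tv^\top dW|$ reaches $R/4$, and hold the bond for the rest of the slot.

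A window meets at most two slots, and the drift of $\log X$ is at least $-1$. For small $\Delta$, the logarithmic return over any window is therefore at least $-3R/4-\Delta\ge\log(1-R)$. So the limit is never breached.

By Doob's inequality, the probability of stopping in a given slot is at most $16m^2/\rho^2\le1/4$. Hence
$$
E\big[\theta^\top v_t-\tfrac12|v_t|^2\big]\ge\tfrac34\cdot\tfrac{15}{16}|\theta|m\ge\tfrac1{12}|\theta|\min(\rho,|\theta|),
$$
and (2.3) gives the result. □

#### 4.2.3. The proof of part (3)

Put $\varepsilon=(\alpha-1/e)/2$, $\eta=k_1|\theta|/(\sqrt2k_2)$ and $p=1/(\eta\sqrt\Delta)$. Take $c=c^0$.

Call a slot $[j\Delta,(j+1)\Delta)\subset[0,T]$ *active* if the increment of $\hat\theta^\top W$ over its first half exceeds its $(1-\varepsilon)$-quantile. Run an episode of index $p$ on the second half of each active slot, and hold the bond at all other times.

Let $Z$ be the product of the episode factors. For small $\Delta$ we have $e^{-\Delta}\ge1-R$, so a breach at time $t$ requires $Z_{t+\Delta}<Z_t$. If $t$ lies in slot $j$, this requires that slot $j+1$ be active or that $Z_{(j+1)\Delta}<Z_t$. By Lemma 4.3(ii), the conditional probability of a breach is at most
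$$
\varepsilon+\Psi_{\Delta/2}(\beta_1(p))\longrightarrow\varepsilon+1/e<\alpha .
$$
(If $t$ is in the first half of the slot, condition first on the information at its midpoint.) The strategy is thus feasible for small $\Delta$.

An episode is independent of the event that its slot is active. By Lemma 4.3(iii), each complete slot satisfies
$$
E\int\big(\theta^\top v-\tfrac12|v|^2\big)dt\ge\varepsilon\Delta\Big(\frac{k_1|\theta|\eta}{\sqrt2}-\frac{k_2\eta^2}2\Big)=\varepsilon\Delta\frac{k_1^2|\theta|^2}{4k_2}.
$$
The expected integral of the absolute value is $O(\Delta)$ per slot, and the weight in (2.3) varies by $\Delta$ over a slot. Summing over the slots proves the result with $k_0=k_1^2/(8k_2)$. □

## 5. Example and discussions

### 5.1. The frozen relative VaR constraint

We now consider the example of [10, Section 5.1]. Let $U_1=U_2=\log$, $\alpha<1/2$ and $z=-\Phi^{-1}(\alpha)>0$. Freezing $(\pi,c)$ over a window of length $\Delta$ replaces (2.2) by
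$$
\big(r-c_t+\theta^\top v_t-\tfrac12|v_t|^2\big)\Delta-z|v_t|\sqrt\Delta\ge\log(1-R). \tag{5.1}
$$
The term $-\frac12|v_t|^2$ is absent from [10, (5.4)], which does not affect the limit below. Let $\Gamma^{\rm fr}$ be defined as in (2.4), with (5.1) in place of (2.2).

**Theorem 5.1.** *Let $\theta\neq0$, $\alpha<1/2$ and $R=\rho\sqrt\Delta$, with $\rho>0$ fixed. Put $m=\min(|\theta|,\rho/z)$. As $\Delta\to0$,*
$$
\Gamma^{\rm fr}\to\Gamma_*:=|\theta|m-m^2/2 .
$$
*If $\rho\ge z|\theta|$, then $\Gamma\to\Gamma_*$. If $\rho<z|\theta|$, then $\liminf\Gamma>\Gamma_*$.*

*Proof.* The constraint (5.1) implies $z|v|\le\rho+o(1)$ uniformly. Conversely, for $0<m'<m$ and small $\Delta$, the strategy $v=m'\hat\theta$, $c=c^0$ satisfies both (5.1) and (2.2). The first two assertions follow from (2.3) and $\Gamma\le|\theta|^2/2$.

Now let $m=\rho/z<|\theta|$. As the Cornish–Fisher expansion suggests, a small change of skewness or kurtosis moves a quantile at first order, while its cost in variance is of second order. We construct such a change which works for all windows simultaneously.

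*Step 1: the strategy.* Let $B_u=\Delta^{-1/2}\hat\theta^\top W_{u\Delta}$. Divide the $u$-axis into periods $[j/n,(j+1)/n)$, where $n\ge2$, and let $\xi_j$ be the increment of $B$ over the first half of period $j$.

If $z\neq1$, put $\chi_j=1$. If $z=1$, put $n_1=\lfloor\sqrt n\rfloor$ and
$$
\eta_j=\xi_{j-n_1}+\dots+\xi_{j-1},\qquad\chi_j=\operatorname{sgn}\eta_j,
$$
with $\chi_j=1$ for $j<n_1$.

Let $\psi=0$ on first halves, and $\psi=\varsigma\chi_j\operatorname{sgn}\xi_j$ on the second half of period $j$, where $\varsigma=\pm1$. Take $c=c^0$ and
$$
v_{u\Delta}=m(1+\delta\varepsilon)(1+\varepsilon\psi_u)\hat\theta .
$$
We shall fix $\varsigma$, $n$ and $\delta>0$ first, then a small $\varepsilon\in(0,1/2)$, and finally let $\Delta\to0$.

Since $E\psi_u=0$, the average of $E[\theta^\top v-\frac12|v|^2]$ over a period is
$$
\Gamma_*+\delta\varepsilon\,m(|\theta|-m)+O(\varepsilon^2).
$$
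This exceeds $\Gamma_*$ for small $\varepsilon$. By (2.3), it remains to prove feasibility.

Let $t=u\Delta<T$, and let $w=\min\{1,(T-t)/\Delta\}$ be the scaled length of the window. Put $z'=z(1-\delta\varepsilon)$, which is less than $z/(1+\delta\varepsilon)$. The drift of $\log X$ is bounded. Hence for small $\Delta$, uniformly in $t$, a breach implies
$$
I:=\int_u^{u+w}(1+\varepsilon\psi)\,dB<-z' .
$$

*Step 2: expansion in $\varepsilon$.* Suppose $w\ge1/2$. Let $s\ge1/8$ be the total length of the second halves inside the window. Let $\Sigma$ be the total increment of $B$ over the rest of the window, and put $H=\int_u^{u+w}\psi_{u'}\,du'$.

Given $\mathcal F_t$ and the increments on first halves, $I$ is normal with mean $\Sigma$ and variance $s+2\varepsilon H+\varepsilon^2s\ge s/4$. The function $F_s(x)=\Phi(x/\sqrt s)$ satisfies $\partial_sF_s=F_s''/2$, and each of its derivatives is bounded on this range of variances. Therefore
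$$
P_t(I<-z')=F_w(-z')+\varepsilon D+O(\varepsilon^2),\qquad D=E_t\big[HF_s''(-z'-\Sigma)\big]. \tag{5.2}
$$
The implied constants here and in Step 3 are absolute.

*Step 3: the sign of $D$.* If period $j$ lies inside the window, then $\xi_j\sim N(0,1/(2n))$ is independent of $\mathcal F_t$, $\chi_j$ and $\Sigma-\xi_j$ jointly. Taylor's formula gives
$$
E_t\big[\chi_j\operatorname{sgn}\xi_j\,F_s''(-z'-\Sigma)\big]
=-E|\xi_j|\;E_t\big[\chi_jF_s'''(-z'-\Sigma+\xi_j)\big]+O(1/n). \tag{5.3}
$$
Each such period has weight $1/(2n)$ in $H$. The at most two incomplete periods contribute $O(1/n)$ to $D$.

If $z\neq1$, summing (5.3) gives
$$
D=-\varsigma\,\tfrac w2\,E|\xi_0|\,F_w'''(-z')+O(1/n).
$$
Here $E|\xi_0|$ is of order $n^{-1/2}$, and $F_1'''(-z)=(z^2-1)\Phi'(z)\ne0$.

If $z=1$, expand (5.3) once more, in $\eta_j$, whenever the periods $j-n_1,\dots,j$ all lie inside the window. Note that $E\eta_j^2=O(n^{-1/2})$. The remaining $O(n_1)$ complete periods contribute $O(1/n)$ in total, since (5.3) is $O(n^{-1/2})$. We obtain
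$$
D=\varsigma\,\tfrac w2\,E|\xi_0|\,E|\eta_{n_1}|\,F_w''''(-z')+O(1/n).
$$
Here $E|\xi_0|E|\eta_{n_1}|$ is of order $n^{-3/4}$, and $F_1''''(-1)=-2\Phi'(1)\ne0$.

In both cases the main term dominates for large $n$. We can therefore fix $\varsigma$, $n$, $w_0\in(1/2,1)$ and $\gamma>0$ such that $D\le-2\gamma$ a.s. for every window with $w\ge w_0$ and every $z'$ in a neighbourhood of $z$.

*Step 4: feasibility.* Take $\delta=\gamma/z$. Then $F_w(-z')\le\Phi(-z')\le\alpha+\gamma\varepsilon$. For $w\ge w_0$ and small $\varepsilon$, (5.2) gives
$$
P_t(I<-z')\le\alpha-\gamma\varepsilon+O(\varepsilon^2)<\alpha .
$$
For $w<w_0$, Chebyshev's inequality applied to $\int\psi\,dB$ gives
$$
P_t(I<-z')\le\Phi\big(-(z'-\sqrt\varepsilon)/\sqrt{w_0}\big)+\varepsilon,
$$
which is also less than $\alpha$ for small $\varepsilon$. □

### 5.2. Discussions on the confidence level and on jumps

The relative error of the frozen approximation can be arbitrarily large. As $\alpha\downarrow0$ with $\rho$ fixed, $\Gamma_*\le|\theta|\rho/z$ tends to zero, while the lower bound of Theorem 4.2(2) does not depend on $\alpha$.

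The qualitative conclusion of the frozen models does hold at the usual confidence levels. At $99\%$ we have $e\alpha\approx0.0272$ and $K_\alpha<212$. In the limit (4.2), no feasible strategy loses five times its VaR limit within a window with probability above $3.2\times10^{-6}$.

Continuity of the wealth is essential. Let $\tau$ be exponential with rate $\lambda$, where $1-e^{-\lambda\Delta}=\alpha$. The martingale $e^{\lambda t}\mathbf 1_{\{t<\tau\}}$ satisfies (3.1) for every $\ell$, yet it loses everything in the first window with probability $\alpha$.

## 6. Concluding remarks

For continuous wealth, a continuously re-evaluated VaR limit constrains the whole loss tail even when the portfolio is not frozen. We found the exact tail exponent for supermartingales and the resulting threshold $1/e$ for small limits and short windows. We also showed, for logarithmic utility with $R$ proportional to $\sqrt\Delta$, that shortening the window does not remove the error of freezing when the limit binds.

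Some questions remain open. For fixed $\Delta$, the two exponents in (4.1) agree only when $r=0$ and $\theta=0$. Theorem 4.2 does not determine the order of $\Gamma$ at $\alpha=1/e$. We have also not proved that the supremum defining $V$ is attained, or that $\Gamma$ converges when $\rho<z|\theta|$.

## 7. Appendix

**Proof of Lemma 4.3.** Use the clock $u=\log\big(h/(s+h-t)\big)$, which runs over $[0,\infty)$. Under $P$, before stopping, $p\log Z$ is a Brownian motion $B_u$ plus a drift with the bounded rate
$$
|\theta|\sqrt h\,e^{-u/2}-\frac1{2p}. \tag{A.1}
$$
The episode ends when $p\log Z$ exceeds its running minimum by $p\log(1+1/p)$. A sufficiently large increment of $B$ over a unit interval ends it, so its duration $U$ in this clock is finite a.s. Hence $\zeta<s+h$. Since $0<Z\le1+1/p$, the $Q$-local martingale $Z$ is a martingale.

*(i)* Let $A$ be the process (3.7) with $q=p$. It is a nonnegative $Q$-local martingale with $A_\zeta=0$. On $\{t<\zeta\}$, let $y\in(0,\underline Z_t)$ be $\mathcal F_t$-measurable. Until $Z$ reaches $y$, the process $A$ is bounded by $y^{-p}$, and at that time it equals $y^{-p}$. Optional sampling gives
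$$
Q(\underline Z_\zeta\le y\mid\mathcal F_t)=y^pA_t. \tag{A.2}
$$
Taking $t=s$ proves (i).

*(ii)* On $\{t\ge\zeta\}$ the event is empty. On $\{t<\zeta\}$ it equals $\{\underline Z_\zeta<y\}$ with $y=\ell pZ_t/(p+1)<\underline Z_t$. Put $w=Z_t/\underline Z_t$. By (A.2), the conditional $Q$-probability of the event is at most
$$
\beta_\ell(p)\,w^p(p+1-pw)\le\beta_\ell(p),
$$
since $w^p(p+1-pw)$ has maximum value $1$, at $w=1$. Now apply (2.5).

*(iii)* Direct integration gives
$$
\int_s^{s+h}|v|^2dt=\frac U{p^2},\qquad\int_s^{s+h}|v|\,dt=\frac{2\sqrt h}p\big(1-e^{-U/2}\big).
$$
Under the stated assumptions, the rate (A.1) lies in $[-1,1]$ and $p\log(1+1/p)\in[1/2,1]$. The episode has ended by the first integer $j$ with $B_j-B_{j-1}\ge2$, so $EU\le1/\Phi(-2)$.

On the other hand, $U>1/128$ whenever $\max_{u\le1/128}|B_u|\le1/8$. By Doob's inequality, this event has probability at least $1/2$. Thus (iii) holds with $k_1=1-e^{-1/256}$ and $k_2=1/\Phi(-2)$. □
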